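# Quantifying the Advantage of Memory in Gaussian Hidden Markov Models with Any Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian hidden Markov model (HMM) is a Gaussian mixture whose labels have memory. For independent labels, the minimax rate of learning $k$ components is known. For Markov labels, the dependence of the rate on the memory has been known only for two symmetric states. We determine it, up to constants, for every fixed $k$, with an unknown transition matrix and no separation or rank condition. Suppose that the means lie in a ball of radius $R$ in $\mathbb R^d$, that the label changes with probability at most $\delta$ per step, and that the mixing time is at most $\tau$. The minimax Wasserstein error from $n$ observations is then of order

$$\min\Big\{R,\ \sqrt{d/n}+(\delta d/n)^{1/4}+(\delta^{2k-2}/n)^{1/(4k-2)}+R\sqrt{\tau/n}\Big\}.$$

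This holds both for the mixing distribution and for the law of the whole hidden trajectory over $O(1/\delta)$ steps. The optimal estimator applies a graph convolution of degree $D\asymp1/\delta$ before a nonlinear statistic, which multiplies the effective sample size at moment order $q$ by $D^{q-1}$.

## 1 Introduction

Gaussian location mixtures are among the best understood latent variable models. Given $n\ge d$ independent samples, a mixing distribution with $k$ bounded atoms can be learned in Wasserstein distance at the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$, and no faster [4, 5, 17]. In sequential data, however, labels tend to persist, and the standard model is an HMM.

Persistence should make learning easier. Zhang and Weinberger [19] quantified this for two states with means $\pm\boldsymbol\mu$ and flip probability $\delta$. Their work and its refinement by Karagulyan and Ndaoud [9] give the rate $\sqrt{d/n}+(\delta d/n)^{1/4}$. They name mixtures with multiple components and memory as a case still to be understood [19, Section 1.3]. That case has two further difficulties: second moments no longer identify the model, and an entire transition matrix is unknown. This leaves the following question:

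*How accurately can a $k$-state Gaussian HMM be learned when nothing separates its states, and how much does memory help?*

We answer it with a mechanism from the theory of graph neural networks. Huang et al. [7] showed that averaging over $D$ neighbors in a homophilic graph preserves the signal and shrinks the noise by $\sqrt D$. An activation of degree $q>2$ then turns this into an advantage that is a power of $D$. Learning $k$ components requires information of degree $2k-1$, so the same mechanism suggests a large gain from averaging consecutive observations.

The obstacle is that a constant fraction of the averages may contain a change of state. The averages therefore do not form a $k$-component mixture, and their distortion depends on the unknown transitions. We show that this costs only a constant factor. Our contributions are as follows.

- **Minimax Rate for Every Number of States:** We prove matching upper and lower bounds in $n,d,R,\delta$ and $\tau$, with no logarithmic factors.
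- **Learning the Dynamics at No Extra Cost:** The law of the hidden trajectory can be learned at the same rate as its one-step marginal. This rests on a comparison inequality for arbitrary pairs of HMMs, with the optimal exponent $1/(2k-1)$.
- **Quantitative Comparison with Memoryless Mixtures:** Memory of length $D$ multiplies the sample size by $D$ in the second-moment term and by $D^{2k-2}$ in the term that depends on $k$.

## 2 Related Work

**Rates for Mixtures and HMMs.** The exponent $1/(4k-2)$ is due to Heinrich and Kahn [5]. Wu and Yang [17] derived it from an inequality between moments and Wasserstein distance. Doss et al. [4] treated high dimensions using a spectral projection, a method that goes back to [15]. Our estimator follows their order of projecting and then fitting, and our lower bound uses their moment-matching approach.

For HMMs, likelihood theory [2], spectral methods [6] and analyses of Baum–Welch [18] require nondegeneracy or separation. Abraham et al. [1] study two-state models close to independence. Other recent papers treat clustering under slow mixing [8] and Ising-distributed labels [10]. Latent recovery in HMMs is also the subject of the preprint [13]. We have not compared its results with ours in detail, and claim no priority over it for constant $\delta$.

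**Aggregation and Matrix Methods.** Block averaging followed by a second moment is the method of [9, 19] for two states. The principle that aggregation compounds with the degree of the nonlinearity is taken from [7].

Our comparison inequality is a stable form of the classical fact that words of length at most $2k-1$ distinguish two inequivalent $k$-state automata [12]. Its proof borrows three ideas: truncation of a reachability ellipsoid [11], Bochi's bound on products of matrices [3], and Turán's recurrence for exponential sums [14]. We prove the versions that we need.

## 3 Problem Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, and $[k]=\{1,\dots,k\}$. Throughout, $k\ge2$ and $L\ge1$ are fixed, and

$$N=2k,\qquad q=2k-1.$$

The constants $c,C$ and those hidden by $\asymp$ depend only on $k$ and $L$, unless stated otherwise.

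### 3.2 Data Model

A *model* $\mathsf H=(\boldsymbol\pi,\mathbf Q,\boldsymbol\mu)$ consists of an initial law on $[k]$, a transition matrix, and means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k\in\mathbb R^d$. The labels $y_1,y_2,\dots$ form the corresponding Markov chain. We observe

$$\mathbf x_i=\boldsymbol\mu_{y_i}+\boldsymbol\xi_i,\qquad i\in[n],$$

where the $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$ are independent of each other and of the labels.

States may coincide or have vanishing weight, so the loss must be defined on laws. Let $W_T(\mathsf H,\mathsf H')$ be the 1-Wasserstein distance between the laws of the trajectory $(\boldsymbol\mu_{y_1},\dots,\boldsymbol\mu_{y_T})$ under the two models, for the metric $\max_{i\le T}\|\mathbf z_i-\mathbf z_i'\|$.

- **Mixing Distribution:** For $T=1$, this is the usual loss for $\sum_a\pi_a\delta_{\boldsymbol\mu_a}$.
- **Dynamics:** For $T\asymp1/\delta$, it also measures when the signal jumps and where it goes.

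### 3.3 Graph Convolution and Signal-Noise Decomposition

Let $c_0=c_0(k)\le1/2$ be the constant chosen in Appendix B.2, and put $D=\max\{1,\lfloor c_0/\delta\rfloor\}$. Then $c_0/2\le D\delta\le1$.

Divide time into consecutive blocks $I_1,I_2,\dots$ of length $D$, and regard each block as a clique. Graph convolution on these cliques, rescaled to unit noise, gives

$$\tilde{\mathbf x}_b=\frac1{\sqrt D}\sum_{i\in I_b}\mathbf x_i=\bar{\boldsymbol\theta}_b+\tilde{\boldsymbol\xi}_b,\qquad \bar{\boldsymbol\theta}_b=\frac1D\sum_{i\in I_b}\boldsymbol\theta_{y_i},\qquad \boldsymbol\theta_a=\sqrt D\,\boldsymbol\mu_a .$$

The aggregated noise vectors $\tilde{\boldsymbol\xi}_b$ are independent standard Gaussians, while the means have grown by $\sqrt D$.

Define $\mathbf E_\omega=\operatorname{diag}(e^{\mathrm i\langle\omega,\boldsymbol\theta_a\rangle})_a$ and $\mathbf M_\omega=(\mathbf E_{\omega/D}\mathbf Q)^D$. The first $q$ aggregated signals have characteristic function

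$$\varphi_{\mathsf H}(\omega_1,\dots,\omega_q)=\boldsymbol\pi^\top\mathbf M_{\omega_1}\cdots\mathbf M_{\omega_q}\mathbf 1.\tag{1}$$

For a subspace $\mathcal V$, draw $\omega_1,\dots,\omega_q$ independently. Each equals $0$ with probability $1/2$, and is otherwise uniform on the unit ball of $\mathcal V$. We write $\|\cdot\|_{\mathcal V}$ for the $L^2$ norm under this law.

### 3.4 Estimator

Let $m=\lfloor n/(3D)\rfloor$. If $m<q$, output a model whose means are all zero. Otherwise proceed in two stages.

**Stage 1.** Let $\mathcal V$ be the span of the top $\min\{k,d\}$ eigenvectors of $\sum_{b\le m}\tilde{\mathbf x}_b\tilde{\mathbf x}_b^\top$.

**Stage 2.** Form

$$\hat\varphi(\omega_1,\dots,\omega_q)=\frac1m\sum_{b=m+1}^{2m}\ \prod_{j=1}^q\exp\Big(\mathrm i\langle\omega_j,\tilde{\mathbf x}_{b+j-1}\rangle+\tfrac12\|\omega_j\|^2\Big).$$

Output a minimizer $\hat{\mathsf H}$ of $\|\varphi_{\mathsf H'}-\hat\varphi\|_{\mathcal V}$. The minimum is over the compact set of models with any initial law, all $Q'_{aa}\ge1-\delta$, and means in $\mathcal V$ of norm at most $R$.

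The estimator uses $k$, $R$ and $\delta$. It does not use $\tau$ or $T$.

## 4 Theoretical Results

**Assumption 4.1.** Let $R>0$, let $\delta\in(0,1]$, and let $\tau\ge1/\delta$ be an integer. The model satisfies:

1. $\|\boldsymbol\mu_a\|\le R$ for all $a$.
2. $Q_{aa}\ge1-\delta$ for all $a$.
3. $\boldsymbol\pi$ is stationary, and any two rows of $\mathbf Q^\tau$ are within total variation distance $1/2$.

We write $\mathcal H$ for this class. Condition 2 plays the role of homophily, and is vacuous when $\delta=1$. Condition 3 lets one trajectory reveal the stationary weights. Together they force $\tau\ge1/(4\delta)$, so the restriction on $\tau$ is mild. The matrix $\mathbf Q$ may be singular or nonreversible.

**Theorem 4.2.** *For all $n,d\ge1$ and $1\le T\le L/\delta$,*

$$\inf_{\hat{\mathsf H}}\sup_{\mathsf H\in\mathcal H}\mathbb E\,W_T(\hat{\mathsf H},\mathsf H)\asymp\min\left\{R,\ \sqrt{\frac dn}+\Big(\frac{\delta d}{n}\Big)^{1/4}+\Big(\frac{\delta^{2k-2}}{n}\Big)^{\frac1{4k-2}}+R\sqrt{\frac\tau n}\right\}.$$

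*The estimator of Section 3.4 attains the upper bound. The lower bound also holds for estimators that output an arbitrary law on trajectories.*

The first three terms have orders

$$\Big(\frac dn\Big)^{1/2},\qquad\Big(\frac d{nD}\Big)^{1/4},\qquad\Big(\frac1{nD^{q-1}}\Big)^{1/(2q)}.$$

They correspond to moments of order $1$, $2$ and $q$. At order $r$, memory multiplies the sample size by $D^{r-1}$. The last term is the price of memory, since the weights are sampled only about $n/\tau$ times.

For $\delta=\tau=T=R=1$, we recover the rate of [4]. For $R=1$, $\tau\asymp1/\delta\asymp\sqrt n$ and $d\le\sqrt n$, the rate is $n^{-1/4}$ for every $k$, whereas independent labels allow nothing better than $n^{-1/(4k-2)}$. The exponent also does not depend on $T$. Treating a window of observations as a mixture of $k^T$ Gaussians would give only the exponent $1/(4k^T-2)$.

The main step is the following deterministic inequality.

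**Theorem 4.3.** *Let $\mathsf H,\mathsf H'$ satisfy Conditions 1 and 2, with arbitrary initial laws and with means in a subspace $\mathcal V$ of dimension at most $k$. Put $\epsilon=\|\varphi_{\mathsf H}-\varphi_{\mathsf H'}\|_{\mathcal V}$. Then, for $T\le L/\delta$,*

$$W_T(\mathsf H,\mathsf H')\le C\big(\sqrt\delta\,\epsilon^{1/(2k-1)}+R\,\epsilon\big).$$

The same estimator improves automatically when some states are separated, with the exponent known from independent mixtures [5, 17].

**Theorem 4.4.** *Suppose that $\mathsf H\in\mathcal H$ has $k_0\ge2$ states of stationary probability at least $w_0$ whose means are pairwise at least $\sqrt\delta$ apart. Put $q_0=2(k-k_0)+1$. Then the upper bound of Theorem 4.2 holds at $\mathsf H$ with the third term replaced by $(\delta^{q_0-1}/n)^{1/(2q_0)}$, and with a constant that also depends on $w_0$.*

## 5 Proof Roadmap

Sections 5.1–5.3 give the lemmas behind Theorem 4.3. Sections 5.4 and 5.5 deduce Theorem 4.2. The appendices contain all remaining proofs.

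### 5.1 Two models as one matrix system

Place the two models of Theorem 4.3 side by side on $N=2k$ states. In Sections 5.1–5.3 and Appendix B, the matrices $\mathbf Q,\mathbf E_\omega,\mathbf M_\omega$ are the resulting block-diagonal matrices, and all frequencies lie in $\mathcal V$. Put

$$\boldsymbol\alpha=(\boldsymbol\pi,-\boldsymbol\pi'),\qquad\Delta(\mathbf A)=\boldsymbol\alpha^\top\mathbf A\mathbf 1,\qquad \mathbf Q=\mathbf I+\lambda\mathbf G,\qquad\lambda=2\sqrt N\delta.$$

Each row of $\mathbf Q-\mathbf I$ has $\ell_1$ norm at most $2\delta$, so $\|\mathbf G\|\le1$.

Call $\mathbf G$ and the matrices $\mathbf E_\omega$ with $\|\omega\|\le1$ *letters*. A *word* $w$ is a product of $|w|\ge0$ letters. Define

$$\eta=\tfrac12N^{-2N},\qquad\Phi=\sup_w\eta^{|w|}|\Delta(w)|.$$

All letters are contractions, so $\Phi$ is finite. It measures how the models differ before aggregation mixes the states.

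**Lemma 5.1.** *The supremum defining $\Phi$ is unchanged if it is restricted to $|w|\le q$.*

### 5.2 Aggregation loses only a constant factor

The data give access to $\mathbf M_\omega$, which is a perturbation of $\mathbf E_\omega$. The perturbation is itself a small combination of words. Its effect on the *difference* of two models is therefore a small multiple of $\Phi$, and can be absorbed.

**Lemma 5.2.** $\Phi\le C\epsilon$.

### 5.3 The origin of the exponent

The vectors $\eta^{|w|}w\mathbf 1$ generate a convex body with $N$ principal axes. The longest has constant length, and the shortest has length $O(\Phi)$. One of the $N-1=2k-1$ consecutive ratios must therefore be $O(\Phi^{1/q})$. Cutting there yields an almost invariant subspace on which the models almost agree.

**Lemma 5.3.** *There is an orthogonal projector $\mathbf P$ on $\mathbb C^N$ such that, with $\mathbf P^\perp=\mathbf I-\mathbf P$, every letter $\mathbf A$ satisfies*

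$$\|\mathbf P^\perp\mathbf A\mathbf P\|+\|\mathbf P^\perp\mathbf 1\|+\|\boldsymbol\alpha^\top\mathbf P\|\le C\Phi^{1/q}.$$

Errors of this kind add along a product, so longer trajectories do not worsen the exponent. Appendix B.4 uses this to prove Theorem 4.3.

### 5.4 Estimation analysis

Let $\mathsf H\in\mathcal H$ be the true model. The loss is always at most $2R$. If $m<q$, then $n<3q\tau$ and the claimed rate is of order $R$. We may thus assume $m\ge q$, which gives $m\asymp n\delta$.

Let $\boldsymbol\mu^{\mathcal V}$ denote the means projected onto $\mathcal V$. Let $\hat{\boldsymbol\pi}$ be the empirical law of the first labels of blocks $m+1,\dots,2m$. Define

$$\mathsf H^{\mathcal V}=(\boldsymbol\pi,\mathbf Q,\boldsymbol\mu^{\mathcal V}),\qquad\mathsf H^*=(\hat{\boldsymbol\pi},\mathbf Q,\boldsymbol\mu^{\mathcal V}).$$

**Lemma 5.4 (Stage 1).** $\mathbb E\,W_T(\mathsf H^*,\mathsf H)\le C\big(\sqrt{d/n}+(\delta d/n)^{1/4}+R\sqrt{\tau/n}\big)$.

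**Lemma 5.5 (Stage 2).** $\mathbb E\|\hat\varphi-\varphi_{\mathsf H^*}\|_{\mathcal V}^2\le C/m$.

Using $\hat{\boldsymbol\pi}$ as the initial law is what keeps $\tau$ out of Lemma 5.5.

The model $\mathsf H^*$ is feasible in Stage 2, so $\|\varphi_{\hat{\mathsf H}}-\varphi_{\mathsf H^*}\|_{\mathcal V}\le2\|\hat\varphi-\varphi_{\mathsf H^*}\|_{\mathcal V}$. Theorem 4.3 and Jensen's inequality give

$$\mathbb E\,W_T(\hat{\mathsf H},\mathsf H^*)\le C\big(\sqrt\delta\,(n\delta)^{-1/(2q)}+R(n\delta)^{-1/2}\big).$$

Adding Lemma 5.4 and using $1/\delta\le\tau$ proves the upper bound of Theorem 4.2.

### 5.5 Lower bound analysis

We use chains that redraw their label at random times, and we reveal those times. The data then reduce to independent samples from rescaled mixtures.

**Lemma 5.6.** *The minimax risk for $W_1$ is at least $c\min\{R,r\}$, where $r$ is any one of the four terms in the sum in Theorem 4.2.*

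Since $W_T\ge W_1$, this completes the proof of Theorem 4.2.

## 6 Conclusion and Limitation

We have determined the minimax rate for Gaussian HMMs with any fixed number of states. One graph convolution, applied before a nonlinear statistic, extracts the full benefit of memory up to constants. That benefit grows with the moment order needed to identify the model.

**Limitation.** The constants grow rapidly with $k$ and $L$, and we have not optimized them. The estimator needs the noise covariance and an upper bound $\delta$ on the switching probability. Stage 2 has $O(k^2)$ parameters regardless of $d$, but it is nonconvex, and we do not analyze local search for it. Theorem 4.4 is an upper bound only.

## A Preliminary Lemmas

Lemmas A.1 and A.2 use the setting of Section 5.1.

**Lemma A.1.** *There is $C_1=C_1(k)\ge1$ such that every function $f(\omega)=\sum_{a=1}^Nz_ae^{\mathrm i\langle\omega,\boldsymbol\theta_a\rangle}$ on $\mathcal V$ satisfies*

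$$\sup_{\|\omega\|\le N}|f(\omega)|\le C_1\,\mathbb E|f(u)|,$$

*where $u$ is uniform on the unit ball of $\mathcal V$.*

*Proof.* For $\zeta\in\mathcal V$, write $\prod_a(X-e^{\mathrm i\langle\zeta,\boldsymbol\theta_a\rangle})=\sum_jp_jX^j$. Then $|p_0|=|p_N|=1$, $|p_j|\le\binom Nj$, and

$$\sum_{j=0}^Np_jf(\omega+j\zeta)=0.\tag{2}$$

For $\|\omega\|\le1$, take $\zeta=(u-\omega)/N$. For $1\le j\le N$, the point $\omega+j\zeta$ lies in the unit ball, and its density is at most $N^k$ times the uniform density. Hence $|f(\omega)|\le2^NN^k\,\mathbb E|f(u)|$.

For $\|\omega\|\le N$, apply (2) along the points $j\omega/N^2$ with $0\le j\le N^2$. The first $N$ lie in the unit ball. Each further step multiplies the running maximum of $|f|$ by at most $2^N$. ∎

Let $\mathcal K\subset\mathbb C^N$ be the closed absolutely convex hull of the vectors $\eta^{|w|}w\mathbf 1$. It contains $\mathbf 1$ and lies in the ball of radius $\sqrt N$. Moreover, $\eta\mathbf A\mathcal K\subset\mathcal K$ for each letter $\mathbf A$, and $\sup_{\mathbf z\in\mathcal K}|\boldsymbol\alpha^\top\mathbf z|=\Phi$.

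**Lemma A.2.** *There are an orthonormal basis $\mathbf u_1,\dots,\mathbf u_N$ and numbers $s_1\ge\dots\ge s_N\ge0$ such that $\mathcal E=\{\sum_jz_js_j\mathbf u_j:\|z\|\le1\}$ satisfies $\mathcal E\subset\mathcal K\subset N\mathcal E$. Consequently $N^{-1/2}\le s_1\le N^{1/2}$, and for every letter $\mathbf A$,*

$$s_j|\mathbf u_i^*\mathbf A\mathbf u_j|\le Ns_i/\eta,\qquad|\mathbf u_i^*\mathbf 1|\le Ns_i,\qquad s_j|\boldsymbol\alpha^\top\mathbf u_j|\le\Phi.\tag{3}$$

*Proof.* Choose $\mathbf b_1,\dots,\mathbf b_r\in\mathcal K$ forming a basis of the span of $\mathcal K$ with determinant of maximal modulus. By Cramer's rule, every point of $\mathcal K$ has coordinates of modulus at most $1$ in this basis. Thus $\mathcal E=\{\sum_jz_j\mathbf b_j:\|z\|\le N^{-1/2}\}$ satisfies both inclusions. Take its principal axes, with $s_j=0$ for $j>r$. The remaining claims follow because $\eta\mathbf As_j\mathbf u_j$, $\mathbf 1$ and $s_j\mathbf u_j$ all belong to $\mathcal K$. ∎

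**Lemma A.3.** *Under Assumption 4.1, let $g_b\in[0,1]$ be a fixed function of the labels in block $b$. If $m\ge q$, the average of $g_b$ over $m$ consecutive blocks has variance at most $C\tau/n$.*

*Proof.* The largest total variation distance between two rows is submultiplicative. Each row of $\mathbf Q^t$ is therefore within $2^{-\lfloor t/\tau\rfloor}$ of $\boldsymbol\pi$. It follows that $|\operatorname{Cov}(g_b,g_{b+j})|\le2^{-\lfloor(j-1)D/\tau\rfloor}$ for $j\ge1$. Summing gives a variance of at most $C(1+\tau/D)/m\le C\tau/n$. ∎

## B The Comparison Inequality

### B.1 Proof of Lemma 5.1

The span of $\mathcal K$ is invariant under all letters. In its basis $(s_j\mathbf u_j)_{j\le r}$, the ellipsoid $\mathcal E$ is the unit ball, and $\eta\mathbf A$ has entries

$$\eta(\mathbf u_i^*\mathbf A\mathbf u_j)\,s_j/s_i.$$

By (3), these have modulus at most $N$.

An entry of a product of $N$ such matrices is a sum over at most $N^{N-1}$ index paths. Each path has $N+1$ indices, so it repeats one. Between the two occurrences the ratios $s_j/s_i$ cancel, and that part of the product has modulus at most $\eta$. The entry is therefore at most $N^{2N-2}\eta$ in modulus, and the product has norm at most $N^{2N-1}\eta$.

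It follows that the product maps $\mathcal K\subset N\mathcal E$ into $N^{2N}\eta\,\mathcal E\subset\frac12\mathcal K$. Every word with $|w|\ge N$ thus satisfies $\eta^{|w|}|\Delta(w)|\le\Phi/2$, which proves the lemma. ∎

### B.2 Proof of Lemma 5.2

For a matrix in the span of the words, define

$$\|\mathbf A\|_\eta=\inf\Big\{\sum_w|z_w|\eta^{-|w|}:\ \mathbf A=\sum_wz_ww\Big\},$$

where the sums are finite. This norm is submultiplicative. It satisfies $\mathbf A\mathcal K\subset\|\mathbf A\|_\eta\mathcal K$ and $|\Delta(\mathbf A)|\le\Phi\|\mathbf A\|_\eta$.

Let $\mathbf B$ be a product of at most $q$ factors, each either $\mathbf M_0$ or $\mathbf M_{u_j}$, where the $u_j$ are independent and uniform on the unit ball. Since $\mathbf M_0\mathbf 1=\mathbf 1$, we may pad $\mathbf B$ on the right to $q$ factors. Each pattern of zero frequencies has probability $2^{-q}$ in the definition of $\epsilon$. Hence (1) gives

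$$\mathbb E|\Delta(\mathbf B)|\le2^q\epsilon.\tag{4}$$

Fix a word $w$ with $|w|\le q$.

**Case $D=1$.** Here $\lambda\ge c_0$. Substituting $\mathbf G=(\mathbf Q-\mathbf I)/\lambda$ writes $w$ as a combination of products of at most $q$ matrices $\mathbf Q$ and $\mathbf E_\omega$. The coefficients have total modulus at most $C$.

In each product, merge adjacent diagonal factors and append a final $\mathbf Q$ if needed. This does not change $\Delta$. The result has at most $q$ factors $\mathbf M_\omega=\mathbf E_\omega\mathbf Q$, each with $\|\omega\|\le N$. Apply Lemma A.1 to each frequency in turn, and then (4). This gives $|\Delta(w)|\le C\epsilon$, and Lemma 5.1 concludes.

**Case $D\ge2$.** Put $\gamma=D\lambda\in[c_0\sqrt N,2c_0\sqrt N]$ and $\mathbf F=(\mathbf M_0-\mathbf I)/\gamma$. We require $c_0$ to be small enough that $\gamma\le\eta^2$.

Expand $\mathbf Q=\mathbf I+\lambda\mathbf G$ in $\mathbf M_\omega$, where $\|\omega\|\le1$. There are $\binom Dr$ terms containing $r$ copies of $\mathbf G$, each with coefficient $\lambda^r$. After adjacent diagonal factors are merged, each is a word of length at most $2r+1$. Therefore

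$$\|\mathbf M_\omega-\mathbf E_\omega\|_\eta\le\sum_{r\ge1}\frac{\gamma^r\eta^{-2r-1}}{r!}\le2\gamma\eta^{-3},\qquad\|\mathbf F-\mathbf G\|_\eta\le\sum_{r\ge2}\frac{\gamma^{r-1}\eta^{-r}}{r!}\le2\gamma\eta^{-3}.$$

Obtain $w'$ from $w$ by replacing its frequencies with independent uniform ones. Lemma A.1 gives $|\Delta(w)|\le C_1^q\,\mathbb E|\Delta(w')|$.

Next obtain $w''$ from $w'$ by replacing each $\mathbf E_u$ with $\mathbf M_u$ and each $\mathbf G$ with $\mathbf F$. Expanding $\mathbf F$ and using (4) gives $\mathbb E|\Delta(w'')|\le(4/\gamma)^q\epsilon$. Submultiplicativity gives

$$\|w''-w'\|_\eta\le\eta^{-|w|}\big[(1+2\gamma\eta^{-2})^q-1\big].$$

Combine these bounds, multiply by $\eta^{|w|}$, and take the supremum using Lemma 5.1:

$$\Phi\le C_1^q(4/\gamma)^q\epsilon+C_1^q\big[(1+2\gamma\eta^{-2})^q-1\big]\Phi.$$

Neither $C_1$ nor $\eta$ depends on $c_0$. We fix $c_0(k)$ so small that the coefficient of $\Phi$ on the right is at most $1/2$. Since $\gamma\ge c_0$, we obtain $\Phi\le C\epsilon$. ∎

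### B.3 Proof of Lemma 5.3

We have $\|\boldsymbol\alpha\|^2\ge4/N$, while (3) gives $s_N^2\|\boldsymbol\alpha\|^2\le N\Phi^2$. Hence

$$s_N\le g^qs_1,\qquad\text{where } g=(N^2\Phi)^{1/q}.$$

If $g\ge1$, take $\mathbf P=\mathbf 0$. Otherwise, let $j\le q$ be the first index with $s_{j+1}\le gs_j$. The preceding inequality shows that it exists. By minimality, $s_j>0$ and $s_j\ge g^{q-1}s_1$.

Let $\mathbf P$ project onto the span of $\mathbf u_1,\dots,\mathbf u_j$. For $l\le j<i$, (3) gives

$$|\mathbf u_i^*\mathbf A\mathbf u_l|\le Ng/\eta,\qquad|\mathbf u_i^*\mathbf 1|\le N^{3/2}g,\qquad|\boldsymbol\alpha^\top\mathbf u_l|\le\Phi/s_j\le g.$$

Summing over the entries proves the lemma. ∎

### B.4 Proof of Theorem 4.3

Put $h=\Phi^{1/q}$. For states with $\boldsymbol\theta_a\ne\boldsymbol\theta_b$, choose $\omega_{ab}$ in the unit ball such that $\langle\omega_{ab},\boldsymbol\theta_a-\boldsymbol\theta_b\rangle=\min\{1,\|\boldsymbol\theta_a-\boldsymbol\theta_b\|\}$. Then

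$$\kappa_{ab}=e^{\mathrm i\langle\omega_{ab},\boldsymbol\theta_a\rangle}-e^{\mathrm i\langle\omega_{ab},\boldsymbol\theta_b\rangle}\quad\text{satisfies}\quad|\kappa_{ab}|\ge\tfrac12\min\{1,\|\boldsymbol\theta_a-\boldsymbol\theta_b\|\}.\tag{5}$$

Call a partition of $[N]$ *$\ell$-separated* if $\|\boldsymbol\theta_a-\boldsymbol\theta_b\|\ge\ell$ whenever $a$ and $b$ lie in different classes. Let $\boldsymbol\Pi_S$ be the coordinate projector onto a class $S$. Set $\psi(\ell)=h/\ell$ for $0<\ell<1$, and $\psi(\ell)=\Phi$ for $\ell\ge1$.

**Step 1: products of class indicators.** We claim that classes of an $\ell$-separated partition satisfy

$$|\Delta(\mathbf B)|\le C^{r+1}\psi(\ell),\qquad\text{where } \mathbf B=\boldsymbol\Pi_{S_0}\mathbf G\boldsymbol\Pi_{S_1}\cdots\mathbf G\boldsymbol\Pi_{S_r}.\tag{6}$$

Suppose first that $\ell\ge1$. The diagonal matrix

$$\mathbf K_{ab}=\big(\mathbf E_{\omega_{ab}}-e^{\mathrm i\langle\omega_{ab},\boldsymbol\theta_b\rangle}\mathbf I\big)/\kappa_{ab}\tag{7}$$

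equals $1$ at $a$ and $0$ at $b$. For $a\in S$ and $b\notin S$, (5) gives $\|\mathbf K_{ab}\|_\eta\le4/\eta$. The identity

$$\boldsymbol\Pi_S=\mathbf I-\prod_{a\in S}\Big(\mathbf I-\prod_{b\notin S}\mathbf K_{ab}\Big)$$

then shows that $\|\boldsymbol\Pi_S\|_\eta\le C$, and (6) follows.

Now suppose that $\ell<1$. Both $\mathbf E_\omega$ and its adjoint $\mathbf E_{-\omega}$ are letters, so Lemma 5.3 gives $\|\mathbf P\mathbf E_\omega-\mathbf E_\omega\mathbf P\|\le Ch$. The $(a,b)$ entry at $\omega=\omega_{ab}$ gives $|P_{ab}||\kappa_{ab}|\le Ch$. Thus $|P_{ab}|\le Ch/\ell$ for states in different classes. Consequently

$$\|\mathbf P^\perp\boldsymbol\Pi_S\mathbf P\|\le\|\boldsymbol\Pi_S\mathbf P-\mathbf P\boldsymbol\Pi_S\|\le Ch/\ell.$$

Every contraction $\mathbf A$ satisfies $\|\mathbf P^\perp\mathbf A\mathbf z\|\le\|\mathbf P^\perp\mathbf A\mathbf P\|\|\mathbf z\|+\|\mathbf P^\perp\mathbf z\|$. Applying this to each factor of $\mathbf B$ gives $\|\mathbf P^\perp\mathbf B\mathbf 1\|\le C(r+1)h/\ell$. Now (6) follows from

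$$|\Delta(\mathbf B)|\le\sqrt N\|\boldsymbol\alpha^\top\mathbf P\|+\|\boldsymbol\alpha\|\|\mathbf P^\perp\mathbf B\mathbf 1\|.$$

**Step 2: sequences of classes.** The probabilities of a class sequence $(S_1,\dots,S_T)$ under the two models differ by $\Delta(\boldsymbol\Pi_{S_1}\mathbf Q\cdots\mathbf Q\boldsymbol\Pi_{S_T})$. Expand each $\mathbf Q=\mathbf I+\lambda\mathbf G$. A term with $\mathbf G$ at $r$ specified positions vanishes unless the sequence changes only at those positions. At most $N^{r+1}$ sequences qualify.

Since $T\lambda\le2\sqrt NL$, the $\ell_1$ distance between the two laws of the class sequence is at most

$$\sum_{r\ge0}\frac{(T\lambda)^r}{r!}(CN)^{r+1}\psi(\ell)\le C'\psi(\ell).\tag{8}$$

**Step 3: transport.** Let $0=\ell_0<\ell_1<\dots<\ell_J\le2R\sqrt D$ be the distinct distances among the $\boldsymbol\theta_a$, so that $J\le N^2$. Let $\mathcal P_j$ consist of the connected components of the graph that joins states at distance at most $\ell_j$. These partitions are nested. The partition $\mathcal P_{j-1}$ is $\ell_j$-separated, and each class of $\mathcal P_j$ has diameter at most $N\ell_j$. Choose a representative mean in every class.

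Let $f$ be a 1-Lipschitz function of $(\boldsymbol\theta_{y_1},\dots,\boldsymbol\theta_{y_T})$. Let $f_j$ be its value after each mean is replaced by its representative in $\mathcal P_j$. Then $f_0=f$ and $f_J$ is constant. The difference $f_{j-1}-f_j$ depends only on the $\mathcal P_{j-1}$ class sequence, and has modulus at most $N\ell_j$. Kantorovich duality and (8) give

$$\sqrt D\,W_T(\mathsf H,\mathsf H')\le C\sum_{j=1}^J\ell_j\psi(\ell_j)\le C\big(h+R\sqrt D\,\Phi\big).$$

Lemma 5.2 and $D\asymp1/\delta$ complete the proof. ∎

## C Two Stage Estimation Analysis

### C.1 First stage: proof of Lemma 5.4

Couple the initial states optimally, and run the two chains together when those states agree. With Lemma A.3, this gives

$$\mathbb E\,W_T(\mathsf H^*,\mathsf H^{\mathcal V})\le R\,\mathbb E\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_1\le CR\sqrt{\tau/n}.\tag{9}$$

Put $e_a=\|\boldsymbol\mu_a-\boldsymbol\mu_a^{\mathcal V}\|\le R$. In a stationary chain, the probability of entering $a$ at a given step equals that of leaving it, which is at most $\delta\pi_a$. The probability of visiting $a$ by time $T$ is therefore at most $(1+L)\pi_a$. Giving both models the same labels yields

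$$W_T(\mathsf H^{\mathcal V},\mathsf H)\le(1+L)\sum_a\pi_ae_a.\tag{10}$$

If $d\le k$, this sum vanishes. Assume $d>k$.

Stack the first $m$ aggregated observations as the rows of $\mathbf Y=\boldsymbol\Theta+\boldsymbol\Xi$, where $\boldsymbol\Theta$ has rows $\bar{\boldsymbol\theta}_b$. Condition on the labels. The matrix $\boldsymbol\Theta$ has rank at most $k$, so some orthogonal projector $\mathbf J$ of rank $k$ on $\mathbb R^m$ satisfies $\mathbf J\boldsymbol\Theta=\boldsymbol\Theta$. Then

$$\mathbf Y^\top\mathbf Y=(\mathbf J\mathbf Y)^\top(\mathbf J\mathbf Y)+(m-k)\mathbf I+\mathbf Z,\qquad\mathbf Z=\boldsymbol\Xi^\top(\mathbf I-\mathbf J)\boldsymbol\Xi-(m-k)\mathbf I.$$

An $r\times d$ standard Gaussian matrix $\boldsymbol\Gamma$ satisfies $\mathbb E\|\boldsymbol\Gamma\|\le\sqrt r+\sqrt d$ and $\mathbb E\|\boldsymbol\Gamma^\top\boldsymbol\Gamma-r\mathbf I\|\le C(\sqrt{rd}+d)$ [16, Theorems 7.3.1 and 4.7.1]. Thus $\mathbb E\|\mathbf J\boldsymbol\Xi\|\le C\sqrt d$ and $\mathbb E\|\mathbf Z\|\le C(\sqrt{md}+d)$.

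By Weyl's inequality, the $(k+1)$st eigenvalue of $\mathbf Y^\top\mathbf Y$ is at most $m-k+\|\mathbf Z\|$. Every unit vector $\mathbf v\perp\mathcal V$ therefore satisfies $\|\mathbf J\mathbf Y\mathbf v\|^2\le2\|\mathbf Z\|$. Hence

$$\|\boldsymbol\Theta\mathbf v\|\le\sqrt{2\|\mathbf Z\|}+\|\mathbf J\boldsymbol\Xi\|=:U.$$

After its rows are projected onto $\mathcal V^\perp$, the matrix $\boldsymbol\Theta$ thus has Frobenius norm at most $\sqrt k\,U$.

Let $p_a$ be the fraction of the first $m$ blocks whose labels all equal $a$. Such a block has $\bar{\boldsymbol\theta}_b=\sqrt D\boldsymbol\mu_a$, so

$$\sum_ap_ae_a\le\Big(\sum_ap_ae_a^2\Big)^{1/2}\le\frac{\sqrt k\,U}{\sqrt{mD}}.$$

Now remove the conditioning. We have $\mathbb Ep_a\ge\pi_a(1-(D-1)\delta)\ge\pi_a/2$. Hence $\sum_a\pi_ae_a\le2\sum_ap_ae_a+2R\sum_a|p_a-\mathbb Ep_a|$. Lemma A.3 and $\mathbb EU\le C((md)^{1/4}+\sqrt d)$ give

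$$\mathbb E\sum_a\pi_ae_a\le C\big((\delta d/n)^{1/4}+\sqrt{d/n}+R\sqrt{\tau/n}\big).\tag{11}$$

Combining (9)–(11) proves the lemma. ∎

### C.2 Second stage: proof of Lemma 5.5

Let $\mathcal F_b$ be generated by all labels and noise vectors before block $b$, together with the first label of block $b$. Condition on $\mathcal F_{m+1}$, which determines $\mathcal V$, and fix frequencies in the unit ball of $\mathcal V$.

Let $Z_b$ be the $b$th summand of $\hat\varphi$. It is $\mathcal F_{b+q}$-measurable, and $|Z_b|\le e^{q/2}$. The factors $e^{\|\omega_j\|^2/2}$ cancel the characteristic function of the noise. By the Markov property, $\mathbb E[Z_b\mid\mathcal F_b]$ is therefore the entry of $\mathbf M_{\omega_1}\cdots\mathbf M_{\omega_q}\mathbf 1$ indexed by the first label of block $b$. Projecting the means onto $\mathcal V$ does not change these matrices. Hence

$$\hat\varphi-\varphi_{\mathsf H^*}=\frac1m\sum_{b=m+1}^{2m}\big(Z_b-\mathbb E[Z_b\mid\mathcal F_b]\big).$$

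Each term has second moment at most $e^q$, and terms whose indices differ by at least $q$ are orthogonal. The average thus has second moment at most $2qe^q/m$. Integrating over the frequencies completes the proof. ∎

## D Lower Bound

**Proof of Lemma 5.6.** Let $\nu=\sum_a\pi_a\delta_{\boldsymbol\mu_a}$ be supported in the ball of radius $R$, and let $\beta\in[1/\tau,\delta]$. Take

$$\mathbf Q=(1-\beta)\mathbf I+\beta\mathbf 1\boldsymbol\pi^\top.$$

This model belongs to $\mathcal H$, because $(1-\beta)^\tau\le1/2$. It can be generated by redrawing the label from $\boldsymbol\pi$ with probability $\beta$ at each step.

Reveal the redraw times, whose law does not depend on $\nu$. They divide $[n]$ into runs of lengths $n_1,n_2,\dots$. Given these times, the normalized run sums are sufficient and independent. The $j$th has the law of $\sqrt{n_j}\,\mathbf z+\boldsymbol\xi$, where $\mathbf z\sim\nu$.

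The expected number of runs is at most $1+n\beta$. The length of the run containing a given index is stochastically dominated by a sum of two geometric variables of mean $1/\beta$. Summing its $(r-1)$st moment over all indices gives

$$\mathbb E\sum_jn_j^r\le Cn\beta^{1-r},\qquad1\le r\le q.\tag{12}$$

**The weights.** Take $\beta=1/\tau$. For $t\le1/2$, let $\nu_\pm$ place mass $(1\pm t)/2$ on $R\mathbf e_1$ and the rest on $-R\mathbf e_1$. These measures are at Wasserstein distance $2Rt$. Even if the labels are revealed, the Kullback–Leibler divergence between the experiments is at most $3t^2(1+n/\tau)$. Le Cam's two-point bound with $t=c\min\{1,\sqrt{\tau/n}\}$ gives the fourth term.

**The moment of order $q$.** Take $\beta=\delta$. Let $B$ be binomial with parameters $q$ and $1/2$. Let $V$ and $V'$ have the law of $B/q$ conditioned on $B$ being even and odd, respectively. Each has $k$ atoms, and their Wasserstein distance is at least $1/q$. Their moments of order below $q$ agree, because $\sum_j(-1)^j\binom qjj^r=0$ for $r<q$.

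For $s\le1$, the density of $sV+\mathcal N(0,1)$ relative to $\mathcal N(0,1)$ is $f(x)=\mathbb Ee^{sVx-s^2V^2/2}\ge e^{-|x|-1/2}$. Define $\tilde f$ in the same way from $V'$. Taylor's theorem in the variable $sV$ gives

$$|f(x)-\tilde f(x)|\le Cs^q(1+|x|)^qe^{|x|}.$$

The squared Hellinger distance is at most the Gaussian integral of $(f-\tilde f)^2/f$, and hence at most $Cs^{2q}$. This bound is trivially true for $s>1$.

Now use the laws of $tV\mathbf e_1$ and $tV'\mathbf e_1$ as mixing distributions. By subadditivity over runs and (12), the squared Hellinger distance between the experiments is at most $Ct^{2q}n\delta^{1-q}$. Le Cam's bound with $t=c\min\{R,(\delta^{q-1}/n)^{1/(2q)}\}$ gives the third term.

**The dimension.** Take $\beta=\delta$ and $\nu_{\mathbf v}=\frac12(\delta_{t\mathbf v}+\delta_{-t\mathbf v})$, where $\mathbf v$ is a unit vector. For a run of length $l$, put $s^2=lt^2$. The divergence of its law from pure noise is at most $s^2/2$, by convexity. It is also at most $\log(1+\chi^2)=\log\cosh(s^2)\le s^4/2$.

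By (12), the divergence of the whole experiment from pure noise is at most $C\min\{nt^2,nt^4/\delta\}$. This is an arbitrarily small multiple of $d$ when

$$t=c\min\big\{R,\max\{\sqrt{d/n},(\delta d/n)^{1/4}\}\big\}$$

and $c$ is small enough.

For $d$ above an absolute constant, there are $e^{c'd}$ unit vectors whose pairwise inner products have modulus at most $1/2$. The corresponding mixing distributions are at least $t$ apart, and Fano's inequality gives a risk of order at least $t$. For smaller $d$, apply Le Cam's bound to $\nu_{\mathbf e_1}$ and $\delta_{\mathbf 0}$. This gives the first two terms. ∎

## E Separated States

**Proof of Theorem 4.4.** Constants may now depend on $w_0$. We first improve Theorem 4.3 when one of its two models has a set $S$ of $k_0$ states with initial probabilities at least $w_0/2$ and means at least $\sqrt\delta/2$ apart.

For a unit vector $z\in\mathbb C^S$, use (7) to define

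$$\mathbf K_z=\sum_{a\in S}z_a\prod_{b\in S\setminus\{a\}}\mathbf K_{ab}.$$

Its diagonal equals $z$ on $S$. By (5) and $D\delta\ge c_0/2$, we have $\|\mathbf K_z\|_\eta\le C$.

First choose $z$ so that $\mathbf K_z\mathbf 1$ is orthogonal to $\mathbf u_1,\dots,\mathbf u_{k_0-1}$. This vector lies in $C\mathcal E$ and has norm at least $1$, so $s_{k_0}\ge c$.

Next choose $z$ so that $\boldsymbol\alpha^\top\mathbf K_z\mathbf u_j=0$ for the last $k_0-1$ indices $j$. We have $\|\boldsymbol\alpha^\top\mathbf K_z\|\ge w_0/2$, and $s_j|\boldsymbol\alpha^\top\mathbf K_z\mathbf u_j|\le C\Phi$ for every $j$. Hence $s_{N-k_0+1}\le C\Phi$.

There are $N-2k_0+1=q_0$ consecutive ratios between these two axes. Repeat Appendix B.3 with $g=(C\Phi)^{1/q_0}$, taking the first $j\ge k_0$ for which $s_{j+1}\le gs_j$. When $g<1$, we have $s_j\ge cg^{q_0-1}$, so Lemma 5.3 holds with $\Phi^{1/q_0}$. Appendix B.4 then gives Theorem 4.3 with exponent $1/q_0$.

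The model $\mathsf H^*$ has the required separation unless

$$\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_1>w_0/2\qquad\text{or}\qquad\sum_a\pi_ae_a>w_0\sqrt\delta/4.$$

Call this exceptional event $\mathcal B$. On $\mathcal B$, use Theorem 4.3 as stated and bound its first term using $\epsilon\le2$. This adds at most $C\sqrt\delta\,\mathbb P(\mathcal B)$ to the expected loss. By Markov's inequality, (9), (11) and $\sqrt\delta\le2R$, this addition is at most a constant times the right side of (11). The argument of Section 5.4 now gives the theorem. ∎
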